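# Clustering under Incentive Constraints: the Asymptotic Cost of a Finite Menu

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who offers $k$ products divides her customers into $k$ clusters. If she maximizes welfare, this is Bregman clustering. If she maximizes profit, it is multidimensional screening with a finite menu, and customers choose clusters that she would not choose for them. We determine the limit of $k^{2/d}$ times the loss of the best $k$-item menu in dimension $d$ and, when this limit is positive, the limiting distribution of the products. We assume bilinear utility, a $C^2$ convex cost on a compact convex product set, and a bounded, compactly supported type density of bounded variation. No regularity of the optimal unrestricted mechanism is assumed. Zador's constant is replaced by a function of the local anisotropy. This function equals Zador's constant only in the isotropic case, and its supremum is the constant of the cubic lattice.

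## 1 Introduction

Clustering and vector quantization replace a distribution on $\mathbb R^d$ by $k$ representatives. For large $k$ the optimal $k$-means loss decays like $k^{-2/d}$, and both the coefficient and the distribution of the centers are known [13]. Liu and Belkin [16] carried these two results over to Bregman clustering [4]. Boutoille and Pagès [6] later gave a rigorous proof of the error formula.

Bregman clustering has an economic reading. The data points are customers, the centers are products, and the loss is the welfare given up by producing only $k$ varieties. Pricing at cost makes every customer choose the center that the clustering assigns to him. A seller who maximizes profit does not price at cost, and this agreement disappears. With an unlimited menu, her problem is the screening model of Rochet and Choné [20], a standard model of multiproduct pricing.

How much a finite menu loses is an old question. Wilson [21] obtained the order $k^{-2}$ for one-dimensional types. Bergemann, Yeh and Zhang [5] connected the question with vector quantization and obtained the order $k^{-2/d}$, treating profit in several dimensions under a separability assumption. Jacquet et al. [15] used quantization ideas to compute finite menus. The menu-size literature [12, 14] studies the same question for lotteries over goods.

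Two difficulties stand in the way of a general exact formula. First, the optimal unrestricted mechanism is rarely explicit. It excludes some customers and gives identical products to whole segments of others, which is called bunching. The resulting free boundaries are delicate even in the plane [18]. Second, customers select their clusters according to one Bregman divergence, while the seller's loss is measured by another.

In this paper we find the exact coefficient of $k^{-2/d}$ and the limit distribution of the products, under the assumptions in the abstract. We show that the coefficient is positive under standard conditions on the Rochet–Choné model. We also show that incentives raise it above the Liu–Belkin value by a factor of at most $\pi e/6$, and we characterize when they cost nothing.

## 2 Preliminaries and Existing Work

We write $|y|_B^2=y^TBy$, $|K|$ for Lebesgue measure, $\mathbb B(x,t)$ for a closed ball, and $C_R=[-R,R]^d$. The closed $\epsilon$-neighborhood of $K$ is $K^\epsilon$.

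### 2.1 Bregman clustering and its asymptotic analysis

The Bregman divergence of a convex function $\psi$ is $D_\psi(x,a)=\psi(x)-\psi(a)-\langle\nabla\psi(a),x-a\rangle$. Zador's constant is

$$Z_d=\inf_{k\ge1}\ k^{2/d}\inf_{\#\alpha\le k}\int_{[0,1]^d}\operatorname{dist}(y,\alpha)^2\,dy. \tag{1}$$

One has $Z_1=1/12$, $Z_2=5/(18\sqrt3)$ and $Z_d\ge d/(2\pi e)$ [13].

Let $\psi$ be $C^2$ with positive definite Hessian on an open convex set, and let the density $P$ have compact support in that set. Then [16, 6]

$$\lim_{k\to\infty}k^{2/d}\inf_{\#\alpha\le k}E_P\Big[\min_{a\in\alpha}D_\psi(X,a)\Big]=\frac{Z_d}{2}\,\big\|(\det\nabla^2\psi)^{1/d}P\big\|_{d/(d+2)}, \tag{2}$$

where $\|f\|_s=(\int f^s)^{1/s}$.

### 2.2 Screening and finite menus

A customer of type $x\in\mathbb R^d$ who buys product $q\in Q$ at price $t$ gets utility $\langle x,q\rangle-t$. Producing $q$ costs $c(q)$, and types have probability density $P$. We assume throughout:

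- **(A1)** $Q\subset\mathbb R^d$ is compact and convex, and $0\in Q$. The cost $c$ is convex and $C^2$ near $Q$, with $c(0)=0$.
- **(A2)** $P$ is bounded, compactly supported and of bounded variation on $\mathbb R^d$.

For example, (A2) holds for a Lipschitz density on a convex body, extended by zero.

A menu is a set of items $(q,t)$, together with the null item $(0,0)$. It is described by the customers' utility $u(x)=\sup_{(q,t)}(\langle x,q\rangle-t)$, and almost every type $x$ buys $\nabla u(x)$. Let $\mathcal U$ be the set of nonnegative convex functions on $\mathbb R^d$ whose subgradients lie in $Q$. Let $\mathcal U_k$ consist of the maxima of $0$ and at most $k$ affine functions with slopes in $Q$. For a fixed $\beta\in[0,1]$, the seller maximizes

$$\Pi(u)=\int\big(\langle x,\nabla u\rangle-c(\nabla u)-\beta u\big)P\,dx. \tag{3}$$

This is profit when $\beta=1$ and welfare when $\beta=0$.

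Fix a closed cube $\Omega$ containing the support of $P$. Replacing $u$ by $(u-\min_\Omega u)_+$ does not decrease $\Pi$, so a maximizer over $\mathcal U$ exists by compactness. We fix any maximizer $\phi$.

**Remark:** For profit with a superlinear cost, an unbounded closed convex product set such as $\mathbb R_+^d$ reduces to (A1). Deleting items priced below cost does not lower profit. The remaining items that are bought satisfy $c(q)\le\langle x,q\rangle$, so they lie in a fixed ball.

### 2.3 Facts about convex functions

We use the following standard facts; see [2]. By $\ell_y$ we denote any affine function supporting $\phi$ at $y$. The gap $\phi(x)-\ell_y(x)$ does not decrease as $y$ moves away from $x$ along a ray.

For almost every $x$ there is a symmetric matrix $H=H(x)\succeq0$ such that

$$p=\nabla\phi(x)+H(y-x)+o(|y-x|)\qquad\text{for all }p\in\partial\phi(y). \tag{4}$$

We then say that $\phi$ is twice differentiable at $x$. For $y,y'$ within $O(t)$ of such a point,

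$$\phi(y')-\ell_y(y')=\tfrac12|y-y'|_H^2+o(t^2). \tag{5}$$

The matrix $H$ is the absolutely continuous part of the distributional Hessian, and the area formula holds for $\nabla\phi$ on these points. Let

$$G=\{x:\ (4)\text{ holds and }H(x)\succ0\}.$$

The map $\nabla\phi$ is injective on $G$, so $\int_G\det H\le|Q|$. Since $\phi\ge0$, it vanishes at no more than one point of $G$.

By Minty's theorem, every $z\in\mathbb R^d$ has a unique decomposition $z=\xi(z)+p(z)$ with $p(z)\in\partial\phi(\xi(z))$. The map $\xi$ is $1$-Lipschitz. Its derivative $M(z)$ is symmetric with $0\preceq M\preceq I$ almost everywhere.

## 3 Asymptotic Analysis of Finite Menus

In this section we state the results and explain the method. The proofs are in the Appendix.

**Definition 1** ($k$-th menu loss). *The loss of a menu and the $k$-th menu loss are*

$$L(u)=\Pi(\phi)-\Pi(u),\qquad L_k=\inf_{u\in\mathcal U_k}L(u). \tag{6}$$

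### 3.1 Asymptotic menu loss

The link with Bregman clustering is the following identity.

**Lemma 1.** *There is a finite signed measure $\sigma$ on $\Omega$ such that, for all $u\in\mathcal U$,*

$$L(u)=\int D_c(\nabla u,\nabla\phi)\,P\,dx+\int(u-\phi)\,d\sigma. \tag{7}$$

*The last integral is nonnegative, and the restriction of $\sigma$ to $G$ is singular with respect to Lebesgue measure.*

**Intuition on the coefficient.** Suppose we offer the items that the optimal mechanism designs for types $a_1,\dots,a_k$, with small surcharges $b_j$. Type $x$ picks the item minimizing $D_\phi(x,a_j)+b_j\approx\frac12|x-a_j|_H^2+b_j$. The first term of (7) charges the seller about $\frac12|H(x-a_j)|^2_{\nabla^2c}$. So the cells form a power diagram in one metric, while the error is measured in another. This leads to a new quantization constant.

**Definition 2** (Incentive constant). *A periodic codebook $\alpha$ is a nonempty, locally finite set of sites $a\in\mathbb R^d$ with weights $b(a)\ge0$, invariant under a lattice of full rank. Let $n(\alpha)$ be its number of sites per unit volume. For $H\succ0$, let $a_H(y)$ be the almost everywhere unique site minimizing $\frac12|y-a|_H^2+b(a)$. For $B\succeq0$, let $E(\alpha;H,B)$ be the mean of $|y-a_H(y)|_B^2$ over a period. For $S\succ0$, set*

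$$\kappa(S)=(\det S)^{-1/d}\ \inf_\alpha\ n(\alpha)^{2/d}E(\alpha;I,S). \tag{8}$$

The number $\kappa(S)$ depends only on the ratios of the eigenvalues $s_i$ of $S$. The unweighted rectangular lattice with sides $s_i^{-1/2}$ along the eigenvectors shows that $\kappa(S)\le d/12$. By dominated convergence, $E$ is continuous in $(H,B)$, so $\kappa$ is upper semicontinuous. A linear change of variables and a dilation give

$$\inf_{n(\alpha)=n}E(\alpha;H,B)=\kappa(H^{-1/2}BH^{-1/2})\,(\det B)^{1/d}\,n^{-2/d}. \tag{9}$$

For singular $B$ the infimum is zero, by monotonicity in $B$.

The main step in the lower bound is to show that arbitrary menus do no better than periodic ones. Cutting a menu at the boundary of a cube can send customers to distant products. The next lemma controls this effect. It plays the role of the firewall lemma in quantization theory [6, 13].

**Lemma 2.** *Let $B\succ0$ be diagonal and $\lambda>0$. For a maximum $u$ of finitely many affine functions, put*

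$$J_R(u)=\int_{C_R}|\nabla u(y)-y|_B^2\,dy+\lambda\,\#\{\text{slopes of }u\text{ in }C_R\}.$$

*Then*

$$\liminf_{R\to\infty}\ \inf_u\frac{J_R(u)}{|C_R|}\ \ge\ \inf_\alpha\big(E(\alpha;I,B)+\lambda n(\alpha)\big).$$

For the upper bound, we show that bunching and the singularities of $\phi$ require only a negligible number of items. Fix a closed cube $W\supset\Omega+Q$, and let $G_0$ be the bounded set $G\cap\xi(W)$.

**Lemma 3.** *Let $0<\eta<1$, and let $K\subset G_0$ be compact with $|G_0\setminus K|$ sufficiently small. For all small $\epsilon$ there are at most $\eta\epsilon^{-d}$ supporting functions $\ell_y$, with $y\notin K^\epsilon$, whose maximum is at least $\phi-\eta\epsilon^2$ on $\Omega\setminus K^\epsilon$.*

For $x\in G$, put $A=\nabla^2c(\nabla\phi(x))$ and $S=H^{1/2}AH^{1/2}$. Define

$$g(x)=\tfrac12\,\kappa(S)\,(\det A)^{1/d}(\det H)^{2/d}\,P(x) \tag{10}$$

when $x\in G$ and $A\succ0$, and $g(x)=0$ otherwise. Our main result is:

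**Theorem 1.** *Under (A1) and (A2), for every $d\ge1$ and $\beta\in[0,1]$,*

$$\lim_{k\to\infty}k^{2/d}L_k=\Lambda:=\|g\|_{d/(d+2)}<\infty. \tag{11}$$

Positivity of $\Lambda$ can be checked without knowing $\phi$.

**Proposition 1.** *Suppose in addition that $\nabla^2c\succ0$ on $Q$, and that $P$ is Lipschitz and positive on a compact convex body $X$ and zero outside it. Let $O=\{q\in\operatorname{int}Q:\nabla c(q)\in\operatorname{int}X\}$. Then $\int_{G\cap X}\det H\ge|O|$. In particular, $\Lambda>0$ if $O$ is nonempty.*

The last condition says that some interior type has an interior efficient product.

### 3.2 The Limit Distribution of Products

**Theorem 2.** *Assume (A1), (A2) and $\Lambda>0$. Let $u_k\in\mathcal U_k$ have products $q_{k,1},\dots,q_{k,k}$, and suppose $L(u_k)/L_k\to1$. Then*

$$\frac1k\sum_{j=1}^k\delta_{q_{k,j}}\ \to\ (\nabla\phi)_\#\left(\frac{g^{d/(d+2)}\,dx}{\int g^{d/(d+2)}}\right)\quad\text{weakly}, \tag{12}$$

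*where $(\nabla\phi)_\#$ denotes the image under $\nabla\phi$.*

**Remark:** Bunched and excluded types lie outside $G$. However numerous they are, they contribute nothing to the integrals in (11) and (12).

### 3.3 The Price of Incentives

**Theorem 3.** *For positive definite $d\times d$ matrices $S$:*

*(a) $Z_d\le\kappa(S)\le d/12$.*

*(b) $\kappa(S)=Z_d$ if and only if $S$ is a multiple of the identity.*

*(c) $\kappa(S)\to d/12$ when all ratios of consecutive eigenvalues of $S$ tend to infinity.*

Let $\Lambda_0$ be the value of $\Lambda$ with $\kappa$ replaced by $Z_d$. When $\nabla^2c\succ0$, a change of variables identifies $\Lambda_0$ with the right side of (2) for the divergence $D_c$ and the absolutely continuous part of the distribution of products sold. It is what clustering theory predicts if the customers' choices are ignored. Theorem 3 gives

$$\Lambda_0\le\Lambda\le\frac{d}{12Z_d}\,\Lambda_0\le\frac{\pi e}{6}\,\Lambda_0. \tag{13}$$

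Equality holds on the left exactly when $S$ is a scalar matrix almost everywhere on $\{g>0\}$. For $d=2$, the factor $d/(12Z_d)$ is less than $1.04$. Part (c) says that strong anisotropy removes the whole advantage of vector quantization over rectangular grids.

## 4 Examples

**Case 1 (Bregman clustering).** Let $\beta=0$ and $\nabla^2c\succ0$, and let $P$ be supported in $\nabla c(\operatorname{int}Q)$. Pricing at cost is optimal, and we may take $\phi(x)=\max_{q\in Q}(\langle x,q\rangle-c(q))$. A product $q$ acts as the center $\nabla c(q)$ for $D_\phi$. Here $A=H^{-1}$ and $S=I$, so (11) and (12) give the formulas of [16] for order $r=1$.

**Case 2 (1-dimensional).** Let $\beta=1$, $c(q)=q^2/2$ and $Q=[0,1]$, with $P$ uniform on $[0,1]$, as in the model of [19]. Then $\phi'=(2x-1)_+$ on $[0,1]$, and $g=1/6$ on $(1/2,1)$. Hence $\Lambda=1/48$, in agreement with the exact value $L_k=1/(12(2k+1)^2)$.

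**Case 3 (Rochet–Choné model).** Let $\beta=1$ and $c(q)=|q|^2/2$, with $P$ uniform on a convex body $X\subset Q$. Inside $X$, the measure constructed in the proof of Lemma 1 is $\sigma=P(d+1-\Delta\phi)$. Hence $\operatorname{tr}H=d+1$ and $\det H\le(1+1/d)^d$ almost everywhere on $G\cap X$. Combining this with $\int_{G\cap X}\det H\ge|X|$ gives

$$\frac{Z_d}{2}\Big(1+\frac1d\Big)^{-d}|X|^{2/d}\ \le\ \Lambda\ \le\ \frac{(d+1)^2}{24d}\,|X|^{2/d}. \tag{14}$$

For the unit square studied in [18, 20], $kL_k$ therefore converges to a number between $5/(81\sqrt3)$ and $3/16$.

If $X=Q$ is the unit ball, the solution is radial, as in [3], with $\phi'(r)=((d+1)r-r^{1-d})_+/d$ for $r\le1$. Indeed, this function gives $\sigma=(d+1)P\,1_{\{\phi=0\}}$, so it is optimal by the identity (7). On $G$ the radial and tangential eigenvalues of $H$ differ by $r^{-d}$. Thus $\Lambda>\Lambda_0$ for every $d\ge2$, even in this symmetric example.

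**Case 4 (Selling $d$ goods).** Let $\beta=1$, $c=0$ and $Q=[0,1]^d$. Items are then lotteries sold to an additive buyer, and $g=0$. For every joint density of values satisfying (A2), a menu of size $o(\varepsilon^{-d/2})$ comes within $\varepsilon$ of the optimal revenue.

## 5 Conclusion

Under (A1) and (A2), we obtained the exact coefficient of $k^{-2/d}$ in the loss of the best finite menu. When it is positive, we also obtained the limit distribution of the products. Incentives enter through one function $\kappa$, whose infimum and supremum we identified.

We have no closed form for $\kappa$ at anisotropic matrices, even in the plane. We also leave open how far (A2) can be weakened, and the exact order of $L_k$ when $\Lambda=0$.

# Appendix

## Proof of Lemma 1

The field $F=P\,(\nabla c(\nabla\phi)-x)$ is compactly supported. It has bounded variation, because both factors are locally bounded and locally of bounded variation. Hence $\sigma=\beta P-\operatorname{div}F$ is a finite measure. Expanding (3) gives

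$$L(u)=\int D_c(\nabla u,\nabla\phi)P+\int\langle F,\nabla(u-\phi)\rangle+\beta\int(u-\phi)P.$$

Since $u-\phi$ is Lipschitz, integration by parts gives (7). Apply (7) to $\phi+t(u-\phi)\in\mathcal U$. The Bregman term is $O(t^2)$, so optimality gives $\int(u-\phi)\,d\sigma\ge0$.

Let $s$ be the density of the absolutely continuous part of $\sigma$. For almost every $x\in G$ we have $\phi(x)>0$ and $|\sigma-s(x)\,dy|(\mathbb B(x,t))=o(t^d)$. At such a point consider

$$u_+=\max(\phi,\ \ell_x+t^2),\qquad u_-=\max\Big(0,\ \sup_{|y-x|\ge t}\ell_y\Big).$$

Both belong to $\mathcal U$. By (5) and monotonicity of the gap along rays, the functions $w_+=u_+-\phi$ and $w_-=\phi-u_-$ are nonnegative, of size $O(t^2)$, and supported within $O(t)$ of $x$. Each is at least a constant times $t^2$ on a ball of radius comparable to $t$. Therefore

$$0\le\pm\int w_\pm\,d\sigma=\pm s(x)\int w_\pm\,dy+o(t^{d+2}),$$

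where $\int w_\pm\,dy$ is of order $t^{d+2}$. This forces $s(x)=0$. $\square$

## Proof of Lemma 2

Let $\gamma$ be the infimum on the right side. Fix $0<\theta<1/4$, let $R$ be large, and assume $J_R(u)\le\gamma|C_R|$. All estimates below are uniform over such $u$.

Put $w=u-|y|^2/2$, and let $m$ be the centered Hardy–Littlewood maximal function of $|\nabla w|1_{C_R}$. Then $\int_{C_R}|\nabla w|^2$ and $\int m^2$ are $O(R^d)$.

*Step 1: pointwise bounds.* We use a monotonicity argument familiar from optimal transport [11]. Suppose $p\in\partial u(y)$ and $|p-y|\ge t$, and let $e=(p-y)/|p-y|$. For almost every $y'\in\mathbb B(y+te/4,t/12)$,

$$\langle\nabla w(y'),y'-y\rangle\ge\langle p-y,y'-y\rangle-|y'-y|^2\ge t^2/6-t^2/9.$$

Since $|y'-y|\le t/3$, we get

$$|\nabla w|\ge t/6\quad\text{almost everywhere on }\mathbb B(y+te/4,t/12). \tag{15}$$

Take $s=\lceil c_1R^{d/(d+2)}\rceil$ with $c_1$ large. The bound on $\int|\nabla w|^2$ and (15) give $|p-y|<s$ for all $y\in C_{(1-\theta)R}$ and $p\in\partial u(y)$. Averages over balls of radius greater than $\theta R$ are bounded, so $m\le s$ on $C_{(1-2\theta)R}$.

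For $x\in C_{(1-2\theta)R}$, put $t=t(x)=c_2(1+m(x))$, where $c_2\ge10\sqrt d$ is a large dimensional constant. Then $t=o(R)$, and

$$|p-y|<t/10\qquad\text{for all }y\in\mathbb B(x,2t),\ p\in\partial u(y). \tag{16}$$

Otherwise (15), averaged over $\mathbb B(x,3t)$, would give $m(x)\ge360^{-d}t/60$, which is false for large $c_2$.

*Step 2: confining the slopes.* Since $s=o(R)$, the pigeonhole principle gives an integer $r\in[(1-3\theta)R,(1-2\theta)R]$ for which the shell $\Sigma=\{r-s\le|y|_\infty\le r\}$ satisfies

$$\int_\Sigma(1+m)^2=o(R^d).$$

The shell contains $o(R^d)$ integer points.

Let $h_a(y)=\langle a,y\rangle-u^*(a)$, where $u^*$ is the Legendre transform. Then $h_a\le u$, and $h_a(y)$ is concave in $a$. Let $u'$ be the maximum of the $h_a$ over the slopes of $u$ in $C_r$ and the points of $\mathbb Z^d\cap\Sigma$. By Step 1, $u'=u$ on $C_r\setminus\Sigma$.

Now let $x\in\Sigma$ and $t=t(x)$. Choose $a_0\in\mathbb Z^d\cap\Sigma$ with $|a_0-x|\le t/10$. By (16), $\langle p-a_0,y-a_0\rangle>0$ whenever $|y-a_0|=t/5$ and $p\in\partial u(y)$. So $u-\langle a_0,\cdot\rangle$ attains its minimum over $\mathbb B(a_0,t/5)$ at an interior point $y_0$. Then $a_0\in\partial u(y_0)$, and $|y_0-a_0|<t/10$ by (16). For $p\in\partial u(x)$,

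$$u(x)-h_{a_0}(x)\le\langle p-a_0,x-y_0\rangle\le t^2/25.$$

In particular, the added functions are finite. On the other hand, if $|a-x|=t$, then (16) gives

$$h_a(x)\le u(a)+\langle a,x-a\rangle=u(x)+w(a)-w(x)-t^2/2\le u(x)-2t^2/5.$$

By concavity, $h_a(x)<h_{a_0}(x)$ whenever $|a-x|\ge t$. Hence $|\nabla u'(x)-x|\le t(x)$ almost everywhere on $\Sigma$. It follows that $J_r(u')\le J_R(u)+o(R^d)$, and all slopes of $u'$ lie in $C_r$.

*Step 3: reflection.* Up to an additive constant,

$$u'(y)=\tfrac12|y|^2-\min_a\big(\tfrac12|y-a|^2+b(a)\big),\qquad b\ge0.$$

Reflect the weighted sites repeatedly in the faces of $C_r$ to obtain a periodic codebook $\alpha$. A point of $C_r$ is at least as close to a site in $C_r$ as to any of its images, so the assignment on $C_r$ is unchanged. The reflections preserve $|\cdot|_B$, because $B$ is diagonal. Thus

$$\gamma|C_r|\le J_r(u')\le J_R(u)+o(R^d).$$

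Let $R\to\infty$ and then $\theta\to0$. $\square$

## Proof of Lemma 3

We refine a net argument in the style of Dudley [10]. Put

$$\Delta(z,z')=\langle\xi(z)-\xi(z'),\,p(z)-p(z')\rangle\le|z-z'|^2/4.$$

By convexity, the supporting function at $\xi(z')$ with slope $p(z')$ is within $\Delta(z,z')$ of $\phi$ at $\xi(z)$.

Choose a maximal subset $N_\epsilon$ of $\{z\in W:\xi(z)\notin K^\epsilon\}$ whose distinct points satisfy $\Delta>\eta\epsilon^2$. Since $\Omega\subset\xi(W)$, the corresponding supporting functions have the required accuracy. It remains to count them.

For $R\ge1$, let $\nu_\epsilon(z)=\#(N_\epsilon\cap\mathbb B(z,R\epsilon))/|\mathbb B(0,R)|$. Then $\epsilon^d\#N_\epsilon=\int\nu_\epsilon$. The set $N_\epsilon$ is $2\sqrt\eta\,\epsilon$-separated, so $\nu_\epsilon\le C\eta^{-d/2}$, with $C$ depending only on $d$. We can do better in two cases.

- Suppose $z\notin W$, or $z$ is a density point of $\xi^{-1}(K)$. Then $\nu_\epsilon(z)=0$ for small $\epsilon$. In the second case this holds because all of $\mathbb B(z,R\epsilon)$ is eventually within $\epsilon$ of $\xi^{-1}(K)$.
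- Suppose $M(z)$ exists and $M(I-M)$ is singular. On $\mathbb B(z,R\epsilon)$ we have $\Delta(z',z'')=|z'-z''|^2_{M(I-M)}+o(\epsilon^2)$. The points of $N_\epsilon$ in this ball therefore have $\sqrt\eta\,\epsilon$-separated projections onto a subspace of dimension at most $d-1$. Hence $\limsup\nu_\epsilon(z)\le C\eta^{-d/2}/R$.

Let $W_+$ be the set of $z\in W$ where $M(I-M)$ is invertible. The reverse Fatou lemma, followed by $R\to\infty$, gives

$$\limsup_{\epsilon\to0}\ \epsilon^d\#N_\epsilon\le C\eta^{-d/2}\,|W_+\setminus\xi^{-1}(K)|. \tag{17}$$

By the area formula, $\xi$ sends Lebesgue measure on $W_+$ to a finite, absolutely continuous measure. For almost every $z\in W_+$, (4) therefore holds at $\xi(z)$. It gives $I-M=HM$, so $H$ is invertible and $\xi(z)\in G_0$. Hence the right side of (17) is less than $\eta$ when $|G_0\setminus K|$ is small enough. $\square$

## Proof of Theorem 1

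Finiteness of $\Lambda$ follows from $\kappa\le d/12$, $\int_G\det H\le|Q|$ and Hölder's inequality.

We first charge for each item instead of fixing their number. With $\mu_d=\min_{n>0}(n^{-2/d}+n)$, we have

$$\inf_{n>0}\big(gn^{-2/d}+\lambda n\big)=\mu_d\,g^{d/(d+2)}\lambda^{2/(d+2)}. \tag{18}$$

Put $\gamma(x)=\mu_dg(x)^{d/(d+2)}$ and $\Gamma=\int\gamma=\inf_{n>0}(\Lambda n^{-2/d}+n)$.

*Step 1: lower bound.* Let $\omega$ be continuous and positive on $Q$. We claim that, along any sequence $\epsilon\to0$, finite menus $u_\epsilon$ with products $q_j$ satisfy

$$\liminf\Big(\epsilon^{-2}L(u_\epsilon)+\epsilon^d\sum_j\omega(q_j)\Big)\ge\int\gamma\,\omega(\nabla\phi)^{2/(d+2)}\,dx. \tag{19}$$

We may include the null product in the sum. By Lemma 1, we may replace $L$ by the Bregman term in (7).

On $\{g>0\}$, choose measurably a matrix $T_x$ such that $T_x^THT_x=I$ and $B_x=\frac12P(x)\,T_x^THAHT_x$ is diagonal. By the theorems of Lusin and Egorov, $\{g>0\}$ is exhausted up to a null set by compact sets $K$ on which $H$ and $T_x$ are continuous and (4) is uniform. Fix such a $K$ and $R>2$. For $x\in K$, put $U_x=\epsilon T_xC_R$ and

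$$I_\epsilon(x)=\frac1{|U_x|}\Big[\epsilon^{-2}\int_{x+U_x}D_c(\nabla u_\epsilon,\nabla\phi)P+\epsilon^d\sum_{q_j\in\nabla\phi(x)+H(x)U_x}\omega(q_j)\Big].$$

For fixed $x'$, consider the set of $x\in K$ with $x'\in x+U_x$. If it contains $x_0$, it lies in a translate of $(1+o(1))U_{x_0}$, uniformly in $x'$. The same is true, for fixed $q$, of the set of $x\in K$ with $q\in\nabla\phi(x)+H(x)U_x$. Indeed, two such points have gradients within $O(\epsilon)$. By (4) and monotonicity they are themselves within $O(\epsilon)$, and (4) then gives the inclusion. Fubini's theorem now shows that $\int_KI_\epsilon$ is at most $1+o(1)$ times the bracket in (19).

Let $x\in K$ be a Lebesgue point of $P$, and take a subsequence along which $I_\epsilon(x)$ is bounded. Rescale by

$$v_\epsilon(y)=\epsilon^{-2}\big(u_\epsilon(x+\epsilon T_xy)-\epsilon\langle\nabla\phi(x),T_xy\rangle\big).$$

At the point $x+\epsilon T_xy$, uniformly for $y\in C_R$,

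$$\nabla u_\epsilon-\nabla\phi=\epsilon H(x)T_x(\nabla v_\epsilon(y)-y)+o(\epsilon).$$

Since $A\succ0$ and $Q$ is bounded, $D_c(q,q')$ is at least a constant times $|q-q'|^2$ for all $q\in Q$ and all $q'$ near $\nabla\phi(x)$.

If $v_\epsilon$ has a subgradient $p$ at a point of $C_{R-1}$, monotonicity gives $|\nabla v_\epsilon|\ge|p|/3$ on a ball of radius $1/4$ in $C_R$. Also $P(x+\epsilon T_xy)\to P(x)$ in $L^1(C_R)$. Boundedness of $I_\epsilon(x)$ therefore forces $\nabla v_\epsilon$ to be uniformly bounded on $C_{R-1}$.

Taylor expansion of $c$ now gives $I_\epsilon(x)\ge J_{R-1}(v_\epsilon)/|C_R|-o(1)$, where $J$ is formed with $B=B_x$ and $\lambda=\omega(\nabla\phi(x))\sqrt{\det H(x)}$. Hence

$$\liminf I_\epsilon(x)\ge\inf_vJ_{R-1}(v)/|C_R|.$$

By Lemma 2, (9) and (18), the lower limit of the right side as $R\to\infty$ is at least $\gamma(x)\,\omega(\nabla\phi(x))^{2/(d+2)}$. Apply Fatou's lemma in $\epsilon$ and then in $R$, and let $K$ increase. This proves (19).

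*Step 2: upper bound.* Fix $0<\eta<1$. We construct menus $u_\epsilon$ with $k(u_\epsilon)$ items such that

$$\limsup_{\epsilon\to0}\big(\epsilon^{-2}L(u_\epsilon)+\epsilon^dk(u_\epsilon)\big)\le\Gamma+C\eta, \tag{20}$$

where $C$ does not depend on $\eta$.

For $x\in G_0$, put $B(x)=\frac12P(x)HAH$. By (9) and (18),

$$\gamma(x)=\inf_\alpha\big(E(\alpha;H(x),B(x))+n(\alpha)\big).$$

Since $E$ is continuous in $(H,B)$, one countable family of codebooks realizes this infimum for all $x$. We can therefore choose finitely many disjoint compact sets $K_i\subset G_0$, with union $K$, and codebooks $\alpha_i$ such that:

- $\alpha_i$ is within $\eta$ of the infimum at every point of $K_i$;
- on $K$, the matrices $H$ and $B$ are continuous, (4) is uniform, and $\phi>0$;
- $|\sigma|(K)=0$, which is possible by Lemma 1;
- $|G_0\setminus K|$ is small enough for Lemma 3.

Let $u_\epsilon$ be the maximum of $0$, the functions from Lemma 3, and the functions

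$$\ell_{\epsilon a}-\epsilon^2b(a),\qquad a\in\alpha_i,\quad\operatorname{dist}(\epsilon a,K_i)\le\sqrt\epsilon.$$

Then $u_\epsilon\le\phi$, and

$$\limsup\epsilon^dk(u_\epsilon)\le\sum_in(\alpha_i)|K_i|+\eta.$$

Put $w=\phi-u_\epsilon$. On $\Omega\setminus K^\epsilon$ we have $w\le\eta\epsilon^2$. On $K^\epsilon$, (5) gives $w\le C'\epsilon^2$, where $C'$ may depend on $K$ and the codebooks. As $|\sigma|(K^\epsilon)\to0$,

$$\limsup\epsilon^{-2}\Big|\int w\,d\sigma\Big|\le\eta\,|\sigma|(\Omega).$$

We estimate the Bregman term in three regions.

*On $\Omega\setminus K^\epsilon$* we use a truncated form of an estimate from [9]. Along each coordinate line, $w'$ is bounded and has bounded total variation, with bounds depending only on $Q$. Integrating $(\min(w,\delta))'\,w'$ by parts on these lines gives

$$\int_{\Omega\cap\{w\le\delta\}}|\nabla w|^2\le C\delta.$$

With $\delta=\eta\epsilon^2$, this region contributes at most $C\eta\epsilon^2$.

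*On $K^\epsilon\setminus K$* the contribution is $o(\epsilon^2)$. Indeed, an affine function active at $x\in K^\epsilon$ lies below $\phi$ and is within $C'\epsilon^2$ of it at $x$. Comparing the two on $\mathbb B(x,\epsilon)$ gives $|\nabla w|=O(\epsilon)$ uniformly on $K^\epsilon$. Moreover, $|K^\epsilon\setminus K|\to0$.

*On $K_i$*, let $x$ be a density point. The null item is inactive at $x$ for small $\epsilon$. By (5) and monotonicity of the gap, every active item comes from a supporting point within $O(\epsilon)$ of $x$. For small $\epsilon$ such points lie in $K_i^\epsilon$, so the item comes from $\alpha_i$. For sites at bounded distance from $x/\epsilon$,

$$\epsilon^{-2}\big(\phi(x)-\ell_{\epsilon a}(x)\big)+b(a)=\tfrac12|x/\epsilon-a|_{H(x)}^2+b(a)+o(1).$$

For $\tau>0$, let $F_\tau(x,y)$ be the maximum of $|y-a|^2_{B(x)}$ over the sites of $\alpha_i$ that minimize $\frac12|y-a|^2_{H(x)}+b(a)$ to within $\tau$. By (4) and Taylor expansion of $c$,

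$$\epsilon^{-2}D_c(\nabla u_\epsilon(x),\nabla\phi(x))P(x)\le F_\tau(x,x/\epsilon)+o(1),$$

and the left side is uniformly bounded.

The function $F_\tau$ is bounded, upper semicontinuous and periodic in $y$. By the Riemann–Lebesgue lemma, the image of Lebesgue measure on $K_i$ under $x\mapsto(x,x/\epsilon)$ converges weakly to its product with the uniform distribution on the period torus. Let $\epsilon\to0$ and then $\tau\to0$. Since ties form a null set,

$$\limsup\epsilon^{-2}\int_{K_i}D_c(\nabla u_\epsilon,\nabla\phi)P\le\int_{K_i}E(\alpha_i;H(x),B(x))\,dx.$$

Adding these estimates proves (20).

*Step 3: fixing the number of items.* Steps 1 and 2 show that

$$\min_k\big(\epsilon^{-2}L_k+\epsilon^dk\big)\to\Gamma\qquad(\epsilon\to0).$$

Let $k_\epsilon$ be a minimizer. If $\Lambda=0$, take $\epsilon=k^{-1/d}$. Then $k_\epsilon\le k$ for large $k$, and $k^{2/d}L_k\to0$.

If $\Lambda>0$, the function $\Lambda n^{-2/d}+n$ has the unique minimizer $n_*=2\Gamma/(d+2)$. Taking $\epsilon=(n_*/k)^{1/d}$ gives $\liminf k^{2/d}L_k\ge\Lambda$. In particular every $L_k$ is positive, so $k_\epsilon\to\infty$. Every limit point $n$ of $\epsilon^dk_\epsilon$ then satisfies $\Lambda n^{-2/d}+n\le\Gamma$. Hence

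$$\epsilon^dk_\epsilon\to n_*,\qquad\epsilon^{-2}L_{k_\epsilon}\to\Lambda n_*^{-2/d}.$$

For $n>n_*$ and $\epsilon=(n/k)^{1/d}$, we have $k_\epsilon\le k$ for large $k$. Thus $\limsup k^{2/d}L_k\le\Lambda(n/n_*)^{2/d}$. Let $n\downarrow n_*$. $\square$

## Proof of Proposition 1

We add one item to the optimal menu. This perturbation underlies the regularity results in [8] and the argument of Caffarelli and Lions developed in [17].

Let $v(q)=\max_{x\in X}(\langle q,x\rangle-\phi(x))$, and fix $q\in O$ at which $v$ is twice differentiable. For $0<h\le1$, put

$$w(x)=\big(\langle q,x\rangle-v(q)+h-\phi(x)\big)_+,\qquad\Sigma=\{x\in X:w>0\}.$$

On the convex set $\Sigma$, the function $w$ is concave with maximum $h$. Hence $\int_\Sigma w\ge h|\Sigma|/(d+1)$. Since $\phi+w\in\mathcal U$,

$$0\ge\Pi(\phi+w)-\Pi(\phi)=\int_\Sigma\big(D_c(\nabla\phi,q)+\langle x-\nabla c(q),\nabla w\rangle-\beta w\big)P.$$

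Integrate the middle term by parts on $X$. The outward normal component of $x-\nabla c(q)$ has a positive lower bound on $\partial X$, because $\nabla c(q)\in\operatorname{int}X$. We obtain

$$\int_\Sigma|\nabla w|^2+\int_{\partial X}w\le Ch|\Sigma|.$$

Let $\delta$ be the width of $\Sigma$ in a unit direction $e$. Each chord of $\Sigma$ parallel to $e$ ends on $\partial X$ or where $w=0$. Integration along the chords and Cauchy–Schwarz give

$$\frac{h|\Sigma|}{d+1}\le\delta\Big(\int_\Sigma|\nabla w|+\int_{\partial X}w\Big)\le C\delta\sqrt h\,|\Sigma|.$$

So $\delta/\sqrt h$ is bounded below.

Suppose $\nabla^2v(q)e=0$. For $x\in\Sigma$ and $s>0$ we have $v(q\pm se)>v(q)-h\pm s\langle e,x\rangle$. Hence $|\langle e,x-\nabla v(q)\rangle|\le(h+o(s^2))/s$. Taking $s$ to be an arbitrarily large multiple of $\sqrt h$ gives $\delta=o(\sqrt h)$, a contradiction. Thus $\nabla^2v\succ0$ almost everywhere on $O$.

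By the area formula, for almost every $q\in O$ the point $x=\nabla v(q)$ lies in $\operatorname{int}X$ and satisfies (4). Near such a pair, $\partial\phi$ and $\partial v$ are inverse relations. So $q=\nabla\phi(x)$ and $H(x)\nabla^2v(q)=I$. Thus $\nabla\phi(G\cap X)$ contains almost all of $O$, and the area formula gives the claim. Finally, $g>0$ on $G\cap X$ by Theorem 3(a). $\square$

## Proof of Theorem 2

Take $\epsilon=(n_*/k)^{1/d}$, so that $\epsilon^{-2}L(u_k)\to\Gamma-n_*$. Let $\psi$ be continuous on $Q$, and apply (19) with $\omega=1+t\psi$ for small $t>0$. Subtract $\Gamma$, divide by $t$, and let $t\downarrow0$. This gives

$$n_*\liminf\frac1k\sum_j\psi(q_{k,j})\ge\frac2{d+2}\int\gamma\,\psi(\nabla\phi).$$

The same inequality holds for $-\psi$. Since $n_*=2\Gamma/(d+2)$, we obtain (12). $\square$

## Proof of Theorem 3

We may take $S$ diagonal. By (9),

$$\kappa(S)=\inf\{E(\alpha;S^{-1},I):n(\alpha)=1\}.$$

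Below, the error is therefore Euclidean, and the cells are defined by $H=S^{-1}$.

**(a)** Every stationary random point set $\mathcal A$ of intensity at most one satisfies

$$\mathbb E\operatorname{dist}(y,\mathcal A)^2\ge Z_d. \tag{21}$$

To see this, add a $\delta$-net of $\partial C_R$, with $O_\delta(R^{d-1})$ points, to $\mathcal A\cap C_R$. On $C_R$, the distance to the resulting set is at most $\operatorname{dist}(y,\mathcal A)+\delta$. Apply (1) and Jensen's inequality, then let $R\to\infty$ and $\delta\to0$.

A uniformly translated periodic codebook is stationary, so $\kappa\ge Z_d$. The upper bound was shown after Definition 2. Repeating nearly optimal codebooks of the cube periodically, with zero weights, gives $\kappa(I)=Z_d$.

*Stationary limits.* Parts (b) and (c) use the following construction. Let $n(\alpha_m)=1$ and $E(\alpha_m;H_m,I)\to E_\infty<\infty$. Translate $\alpha_m$ uniformly over a period. Record its counting measure and the closed set $\mathcal R_m$ of pairs $(y,a)$ for which $a$ is a best choice at $y$.

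The counting measures are tight in the vague topology, and the closed sets form a compact space in the Fell topology. By the theorems of Prokhorov and Skorokhod, we may assume that both converge almost surely. The limit gives a stationary pair $(\mathcal A,\mathcal R)$, where $\mathcal A$ is locally finite with intensity at most one and $\mathcal R\subset\mathbb R^d\times\mathcal A$.

Only boundedly many sites converge to a given $a\in\mathcal A$. So the fiber $V_a=\{y:(y,a)\in\mathcal R\}$ is a finite union of convex sets, which are limits of cells along a common subsequence. Cells with sites $a_m,a_m'$ are separated by a hyperplane with normal $H_m(a_m-a_m')$. Convex pieces of distinct fibers are therefore separated by a hyperplane whose normal is a limit of these directions. In particular, distinct fibers overlap in null sets.

By Fatou's lemma, the fibers cover almost every point, and the resulting assignment $a(y)$ satisfies

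$$\mathbb E|y-a(y)|^2\le E_\infty. \tag{22}$$

**(b)** Suppose that $H$ is not scalar and $\kappa(S)=Z_d$. Apply the construction with $H_m=H$ and $E_\infty=Z_d$. By (21) and (22), $a(y)$ is almost everywhere the nearest point of $\mathcal A$. The closed fiber $V_a$ thus contains the Voronoi cell of $a$.

The inequality $\langle H(a-\hat a),y-\hat y\rangle\ge0$ passes to the limit and holds for all $(y,a),(\hat y,\hat a)\in\mathcal R$. If two Voronoi cells share a facet, apply it to pairs of points of that facet in both orders. It follows that $H(a-\hat a)$ is normal to the facet. Hence $a-\hat a$ is an eigenvector of $H$.

Let $F$ be an eigenspace of $H$, and write $y=(y',y'')\in F\times F^\perp$. Every facet normal lies in $F$ or in $F^\perp$. Almost every segment parallel to $F^\perp$ changes cells only by crossing facets transversally. Their normals lie in $F^\perp$, so the $F$-component of $a(y)$ is constant along the segment. The same holds with the two spaces exchanged. Thus $\mathcal A=\mathcal A'\times\mathcal A''$ and $a(y)=(a'(y'),a''(y''))$, where $a'$ and $a''$ are nearest-point maps.

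We now show that a product is not optimal; for lattices this is proved in [1]. Shift each layer $\{a'\}\times\mathcal A''$ by an independent standard Gaussian vector $\zeta_{a'}\in F^\perp$. The new set is stationary and has the same intensity. Assign $y$ to its nearest point in the layer $a'(y')$. The squared error is

$$\operatorname{dist}(y',\mathcal A')^2+\operatorname{dist}\big(y'',\mathcal A''+\zeta_{a'(y')}\big)^2,$$

and its expectation is still $Z_d$, by stationarity. By (21), this error equals the squared distance to the new set almost everywhere, and that function is continuous.

Continuity across a Voronoi facet of $\mathcal A'$ forces $\mathcal A''+\zeta_{a'}=\mathcal A''+\zeta_{\hat a'}$ for two distinct layers. Such a facet exists, since a nonempty stationary set is infinite. The equality has probability zero, because $\mathcal A''$ is nonempty and countable. This is a contradiction.

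**(c)** Let $H_m=\operatorname{diag}(h_1,\dots,h_d)$ with $h_{i+1}/h_i\to0$ for each $i$. By (a), it suffices to show that $E_\infty\ge d/12$ in the construction above. The limiting assignment is triangular, as for optimal transport maps in [7].

Indeed, if two limit sites differ in coordinate $i$, every limit of the directions $H_m(a_m-a_m')$ lies in the span of the first $i$ coordinate vectors. The projections of their fibers onto these coordinates then overlap in a null set. Hence the $i$-th coordinate $a_i(y)$ is almost everywhere a function of $y_1,\dots,y_i$.

For $y\in C_R$, put

$$l_i(y)=\big|\{t\in[-R,R]:a_i(y_1,\dots,y_{i-1},t)=a_i(y)\}\big|,\qquad V(y)=\prod_il_i(y).$$

A subset of the line of measure $l$ has second moment at least $l^3/12$ about any point. With the arithmetic–geometric mean inequality, this gives

$$\int_{C_R}|y-a(y)|^2\ge\frac1{12}\int_{C_R}\sum_il_i^2\ge\frac d{12}\int_{C_R}V^{2/d}.$$

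Integrating successively in $y_d,\dots,y_1$ shows that $\int_{V_a\cap C_R}V^{-1}\le1$ for each site $a$. Let $Y_R=\{y\in C_R:a(y)\in C_R\}$. Then $\int_{Y_R}V^{-1}\le\#(\mathcal A\cap C_R)$. By Hölder's inequality and (22),

$$\mathbb E|Y_R|\le\Big(\mathbb E\int_{C_R}V^{2/d}\Big)^{\frac d{d+2}}\Big(\mathbb E\int_{Y_R}V^{-1}\Big)^{\frac2{d+2}}\le\Big(\frac{12E_\infty}{d}\Big)^{\frac d{d+2}}|C_R|.$$

Finally, (22) and Markov's inequality give $\mathbb E|Y_R|/|C_R|\to1$ as $R\to\infty$. Hence $E_\infty\ge d/12$. $\square$
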